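# Sharp Limits of Moment Matching for Fair Policy Learning with Bounded Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Zubizarreta (2023) fit treatment effects by least squares while equalizing the group means of the fitted score, and leave higher moments for future work. We determine how much policy fairness that extension can deliver. We consider two groups of non-negligible size, a conditional effect in $[-1,1]$, and exact matching of $p\ge2$ moments over all scores with range $[-B,B]$, $B\ge2$. If the effect satisfies a margin condition with exponent $\alpha\le1$ at every level, the worst-case gap in treatment rates has exact order $\min\{1,B/p\}^\alpha$. So does the worst-case welfare loss against the best exactly fair policy. Without the range bound, or with a margin condition only at zero, no number of moments suffices.

## 1. Introduction

Fairness constraints are often placed on a numerical score, although what reaches people is the decision obtained by thresholding it. Kim and Zubizarreta (2023), henceforth KZ, estimate the conditional average treatment effect (CATE) by least squares under constraints on the group means of the score. They observe that the resulting policy may remain unfair (their Appendix A). They also suggest matching the first $p$ moments as a stricter requirement, but do not analyze it (their Remark 2.1). We ask how far this suggestion can improve their method.

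### 1.1. Related Work

Constraints on low-order moments are common surrogates for fairness (Woodworth et al., 2017; Zafar et al., 2019), and they can leave decisions unfair (Lohaus et al., 2020). The closest work is that of Aswani and Olfat (2022), whose hierarchy of moment constraints asymptotically imposes independence from the sensitive feature. More recently, Smola and Smola (2026) study what finitely many fairness criteria can certify, and Charpentier et al. (2026) impose parity directly at finitely many thresholds.

When the whole score distribution is equalized, the least-squares solution is given by a Wasserstein barycenter (Chzhen et al., 2020; Le Gouic et al., 2020). Thresholding it yields the optimal fair classifier (Gaucher et al., 2023). Moment relaxations of transport problems are studied by Alfonsi et al. (2021).

Two laws on $[-1,1]$ with $p$ common moments are within $O(1/p)$ in Wasserstein distance, and this is tight (Kong and Valiant, 2017). Their distribution functions can nevertheless differ by almost one. Classical bounds on that difference, such as the Chebyshev–Markov–Stieltjes inequalities (Akhiezer, 1965), are informative only if one of the laws is diffuse. Here both laws are chosen by the optimizer, so this cannot be assumed. We know of no earlier sharp rate for the optimizer's decisions under assumptions on the population alone.

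### 1.2. Contribution

Our results concern the setting of the abstract. First, we prove that least squares under moment constraints cannot concentrate the score. At resolution $B/p$, the optimal score is as diffuse as the true CATE, up to a constant. This bounds the disparity at all thresholds, with no smoothness assumption or lower density bound.

Second, we construct matching examples. In them, the moments can be equalized by giving extreme scores to very few people, so the optimizer leaves almost every decision unchanged. The worst-case rate therefore depends on the range of the score, even though the range of the effect is fixed.

Third, we obtain the same sharp rate for welfare, together with a sample version whose constants do not grow with $p$.

## 2. Setup and Framework

### 2.1. Treatment Effects and Policies

Let $W=(S,X)$ consist of a sensitive feature $S\in\{0,1\}$ and covariates $X$. For square-integrable potential outcomes $Y^0,Y^1$, the CATE is $\tau(W)=\mathbb E(Y^1-Y^0\mid W)$. Write $\rho_s=\mathbb P(S=s)$, and let $\mathbb P_s,\mathbb E_s$ denote conditioning on $S=s$.

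A possibly randomized policy $g$ has welfare and disparity
$$\mathcal U(g)=\mathbb EY^0+\mathbb E(\tau g),\qquad D(g)=|\mathbb E_0g-\mathbb E_1g|.$$
The unconstrained optimum is $g^*=\mathbb 1\{\tau>0\}$. The best welfare under statistical parity is $\mathcal U_{\rm fair}=\max\{\mathcal U(g):D(g)=0\}$.

### 2.2. Motivating Example

KZ analyze regret under the margin condition $\mathbb P(|\tau|\le t)\lesssim t^\alpha$. This condition gives no control of disparity, however many moments are matched.

Fix $p$ and $\eta\in(0,1)$. Differences between the vectors of the first $p$ moments of laws on $[-1/4,1/4]$ fill a neighborhood of the origin. So for small $a>0$ there are laws $\lambda_0,\lambda_1$ on this interval such that
$$\chi_0=(1-\eta)\delta_a+\eta\lambda_0,\qquad \chi_1=(1-\eta)\delta_{-a}+\eta\lambda_1$$
share $p$ moments. Let $S$ be a fair coin, $X\mid S\sim\chi_S$, and $\tau=X+\theta(2S-1)$. Every score $F$ with equal group means satisfies $\mathbb E\{(2S-1)F\}=0$, and hence
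$$\mathbb E(F-\tau)^2=\mathbb E(F-X)^2+\text{constant}.\tag{1}$$
The best score with $p$ matched moments is therefore $F=X$.

Take $\theta=1/2$. Then $\tau\le-1/4$ in group 0 and $\tau\ge1/4$ in group 1, so the margin condition holds for every $\alpha$. Yet $\mathbb 1\{F>0\}$ treats at least $1-\eta$ of the group that is harmed and at most $\eta$ of the group that benefits. The constraint has moved the decision boundary to a level at which $\tau$ is concentrated.

### 2.3. Moment-Matching Framework

A *score* is a measurable function of $W$ and an independent random seed. For an integer $p\ge2$ and a real $B\ge2$, we study
$$
\begin{aligned}
&\underset{F:\ |F|\le B}{\text{minimize}}\quad \mathbb E(Y^1-Y^0-F)^2\\
&\text{subject to}\quad \mathbb E_0F^j=\mathbb E_1F^j,\quad j=1,\dots,p.
\end{aligned}\tag{P}
$$
The objective equals $\mathbb E(F-\tau)^2$ plus a constant. This is the program of KZ's Remark 2.1 for statistical parity at zero tolerance, with a range bound in place of their finite basis.

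A solution exists. If $\tau$ has no atoms in either group, it is unique and is a nonrandomized function of $(S,\tau)$ (Lemma A.1). We let $F_p$ be any solution and set $g_p=\mathbb 1\{F_p>0\}$.

The example suggests measuring concentration at all levels. Define
$$\omega(t)=\max_s\sup_{c\in\mathbb R}\mathbb P_s(c\le\tau\le c+t).$$
We use the following assumptions.

- **(A1)** $|\tau|\le1$ and $\rho_0,\rho_1\ge\epsilon>0$.
- **(A2)** $\omega(t)\le Lt^\alpha$ for all $t>0$, where $0<\alpha\le1$.

With $\alpha=1$, (A2) says that $\tau$ has a bounded density in each group.

**Notation.** Constants in $\lesssim$ depend only on $\epsilon$, and on $L$ when (A2) is assumed. They never depend on $p$ or $B$. We write $x_+=\max(x,0)$.

## 3. Fairness Guarantees and Lower Bounds

The first theorem allows any distribution of $\tau$ on $[-1,1]$, including discrete ones.

**Theorem 3.1.** *Assume (A1). Every solution of (P) satisfies*
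$$\max_s\sup_c\ \mathbb P_s(c\le F_p\le c+B/p)\lesssim\omega(B/p)$$
*and*
$$\sup_c\ |\mathbb P_0(F_p>c)-\mathbb P_1(F_p>c)|\lesssim\omega(B/p).$$
*If (A2) also holds, then $D(g_p)\lesssim\min\{1,B/p\}^\alpha$.*

Because all thresholds are covered, the bound also applies to KZ's subgroup rules $\mathbb 1\{F_p\in\mathcal I\}$ for intervals $\mathcal I$.

The second inequality follows from the first by polynomial smoothing. The first is a property of optimal scores, since a constant score is always feasible. The difficulty is that the Lagrange multiplier is a polynomial of degree $p$, and a deep, narrow well of that polynomial could attract much of a group. We show that such a well would force comparable mass into so many neighboring intervals that the population could not supply it.

The next theorem shows that the rate cannot be improved.

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. For every $\alpha\in(0,1]$, $p\ge2$ and $B\ge2$, there is a law of $(S,X)$, with $S$ a fair coin and $X$ real, such that:*

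1. *For every $\theta\in[0,1/2]$, the effect $\tau=X+\theta(2S-1)$ satisfies (A1) and (A2) with $\epsilon=1/2$ and $L=2$, and*
$$D(g_p)\ge c\min\{1,B/p\}^\alpha.$$
2. *For one such $\theta$, the unconstrained policy is exactly fair: $D(g^*)=0$.*
3. *For $B\ge p$, the law depends only on $\alpha$. Under this law, if the range bound is removed from (P), then for every $p$, each feasible score $F$ with risk within $c$ of the infimum has $D(\mathbb 1\{F>0\})\ge c$.*

Thus, under (A1) and (A2) with $L\ge2$, order $B\,d^{-1/\alpha}$ moments are necessary and sufficient to guarantee a small disparity $d$. The lower bound already holds for a CATE that is linear in $(S,X)$. Part 2 shows that the constraints can themselves create the disparity. Part 3 shows that some restriction on the scores is indispensable.

**Remark 3.3 (Finite bases).** Assume (A1) and (A2), and fix $p$ and $B$. Let $F^{(k)}$ be scores in $[-B,B]$ whose moment gaps tend to zero and whose limiting risk is at most that of $F_p$. Their Lagrangians in Lemma A.1 tend to the minimum. The pointwise minimizer is almost surely unique, so $F^{(k)}\to F_p$ in probability. The two inequalities of Theorem 3.1 then give
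$$\limsup_kD(\mathbb 1\{F^{(k)}>0\})\lesssim\omega(B/p).$$
This covers growing bases whose range-restricted spans approximate $F_p$ in $L_2$, provided the tolerances tend to zero slowly enough.

## 4. Regret Bounds and Fairness-Welfare Tradeoff

Every exactly fair policy has regret at least $\mathcal U(g^*)-\mathcal U_{\rm fair}$. We next determine how closely moment matching approaches this price.

**Theorem 4.1.** *Under (A1),*
$$|\mathcal U(g_p)-\mathcal U_{\rm fair}|\lesssim\omega(B/p).$$
*Conversely, for the law in Theorem 3.2 with $\theta=1/2$,*
$$\mathcal U_{\rm fair}-\mathcal U(g_p)\ge c\min\{1,B/p\}^\alpha$$
*for an absolute constant $c>0$.*

In the second statement, the remaining disparity buys no welfare. An exactly fair policy improves on $g_p$ in both respects, each by the largest order that the upper bounds permit.

Since the upper bounds allow atoms, they apply to empirical laws. Let $\widehat\tau$ be any CATE estimator with values in $[-1,1]$, fitted on a separate sample. Solve (P) for the empirical law of $(S,\widehat\tau(W))$ on $n$ new i.i.d. observations, using the objective $\mathbb E(F-\widehat\tau)^2$. By Lemma A.1, the resulting treatment probability is nondecreasing in $\widehat\tau$ within each group. Extend it to a nondecreasing function $\widehat g_s:[-1,1]\to[0,1]$, and let $\widehat g$ treat with probability $\widehat g_S(\widehat\tau(W))$. If a group is absent from the sample, treat nobody.

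**Corollary 4.2.** *Under (A1) and (A2), uniformly in $p,B\ge2$,*
$$D(\widehat g)+|\mathcal U(\widehat g)-\mathcal U_{\rm fair}|\lesssim(B/p)^\alpha+\|\widehat\tau-\tau\|_\infty^\alpha+O_{\mathbb P}(n^{-1/2}).$$

The three terms come from using finitely many moments, estimating the CATE, and sampling the covariates. Only the first involves $p$.

## 5. Discussion

For scores restricted only in range, higher moments do close the gap between fair scores and fair policies under (A1) and (A2). The relevant quantity is the number of moments per unit of score range, so the two should be chosen together.

Several questions remain. The constant in Theorem 3.1 comes from a compactness argument and is not explicit. We treat two groups, statistical parity and scores that may use $S$. A fixed finite basis and fixed positive tolerances are not covered, and Remark 3.3 describes only their limit.

# APPENDIX

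## A. Auxiliary Results

In this appendix and in Sections B.1 and B.3, we divide $\tau$ and all scores by $B$. Scores then lie in $[-1,1]$, and $|\tau|\le1/B\le1/2$.

Let $\nu_s$ be the law of $F_p$ given $S=s$, and let $\Gamma_s$ be the support of the law of $(\tau,F_p)$ given $S=s$. Put
$$\nu=\nu_0+\nu_1,\qquad\sigma=\nu_0-\nu_1,\qquad m=\max_{y\in\mathbb R}\nu([y-1/p,y+1/p]).$$
The constraints say that $\sigma$ annihilates all polynomials of degree at most $p$.

**Lemma A.1.** *Program (P) has a solution. There are polynomials $\phi_0,\phi_1$ of degree at most $p$, with $\phi_0(y)+\phi_1(y)=y^2/2$, such that for every solution and every $(x,y)\in\Gamma_s$,*
$$y\in\arg\min_{|v|\le1}\{\phi_s(v)-\rho_sxv\}.$$
*Within each group, $\tau$ and $F_p$ are comonotone. If $\tau$ is atomless in both groups, $F_p$ is almost surely unique and is a function of $(S,\tau)$.*

*Proof.* The objective and constraints are continuous and linear in the two conditional laws of $(\tau,F)$. These laws range over a compact convex set, so a solution exists.

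The minimum of $\frac12\mathbb E(F-\tau)^2$, as a function of the prescribed vector of moment gaps, is convex. It is finite near zero because the curve $(y,\dots,y^p)$ lies in no hyperplane. A subgradient at zero gives a polynomial $Q$ of degree at most $p$ such that every solution minimizes
$$\tfrac12\mathbb E(F-\tau)^2+\mathbb E_0Q(F)-\mathbb E_1Q(F)$$
over all scores in $[-1,1]$. Set $\phi_s(y)=\rho_sy^2/2+(-1)^sQ(y)$. The stated condition then holds almost surely, and on all of $\Gamma_s$ because it is a closed condition.

Adding the optimality inequalities for $(x,y)$ and $(x',y')$ gives $(x-x')(y-y')\ge0$. This proves comonotonicity. It also shows that the minimizer is unique for all but countably many $x$. ∎

We next use a version of Jackson's kernel. Let $N$ be the largest odd integer with $4N-2\le p$, so that $N\ge p/9$. Define
$$k(t)=\frac{\sin\{N\arcsin(t/2)\}}{Nt/2}.$$
This is an even polynomial of degree $N-1$ with only real zeros. It satisfies $k(0)=1$, and $k(t)\ge1/2$ for $|t|\le1/N$. Moreover,
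$$|k(t)|\lesssim(1+p|t|)^{-1}\quad(|t|\le2),\qquad |k(iv)|\ge1\quad(v\in\mathbb R).\tag{2}$$
The second bound follows by pairing opposite zeros.

**Lemma A.2.** *We have $\sup_c|\sigma((c,\infty))|\lesssim m$. If $u$ is convex and $b$-Lipschitz, then $|\int u\,d\sigma|\lesssim bm/p$.*

*Proof.* The function $J=k^4/\int_{-2}^2k^4$ is an even probability density on $[-2,2]$, with $J(t)\lesssim p(1+p|t|)^{-4}$. The polynomials $R_1(t)=\int_{-2}^tJ$ and $R_2(t)=\int_{-2}^tR_1$ have degree at most $p$. For $|t|\le2$,
$$|R_1(t)-\mathbb 1\{t>0\}|=\int_{|t|}^2J\lesssim(1+p|t|)^{-3},$$
$$|R_2(t)-t_+|=\int_{|t|}^2(v-|t|)J(v)\,dv\lesssim p^{-1}(1+p|t|)^{-2}.$$
Take $t=y-c$ with $|c|\le1$. Since $\int(1+p|y-c|)^{-2}d\nu\lesssim m$, we obtain the first claim and the bound $|\int(y-c)_+d\sigma|\lesssim m/p$. On $[-1,1]$, $u$ is an affine function plus a mixture of the functions $(y-c)_+$ with total weight at most $2b$. ∎

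As in quadratic optimal transport, we introduce convex potentials on $\mathbb R$:
$$u_s(y)=\max_{(x,y')\in\Gamma_s}\{\phi_s(y')+\rho_sx(y-y')\}.$$
Each $u_s$ is $(\rho_s/B)$-Lipschitz. By Lemma A.1, $u_s\le\phi_s$ on $[-1,1]$. For $(x,y)\in\Gamma_s$, we have $u_s(y)=\phi_s(y)$ and $\rho_sx\in\partial u_s(y)$.

It follows that $u_0+u_1\le y^2/2$ on $[-1,1]$, and the Lipschitz bounds extend this inequality to $\mathbb R$. We may therefore define
$$r(y)=\{y^2-2u_0(y)-2u_1(y)\}^{1/2}.$$

**Lemma A.3.** *The function $r$ is 1-Lipschitz. Whenever $a_s\in\partial u_s(y)$ for $s=0,1$, we have $|y-a_0-a_1|\le r(y)$. Furthermore,*
$$\int r^2d\nu\lesssim\frac m{Bp}.\tag{3}$$

*Proof.* By convexity, for all real $t$,
$$0\le r(y+t)^2\le r(y)^2+2(y-a_0-a_1)t+t^2.$$
The discriminant gives $|y-a_0-a_1|\le r(y)$, and then $r(y+t)\le r(y)+|t|$.

On the support of $\nu_1$ we have $r^2/2=\phi_0-u_0$. Also $\int\phi_0\,d\nu_1=\int\phi_0\,d\nu_0=\int u_0\,d\nu_0$. Thus $\int r^2d\nu_1=2\int u_0\,d\sigma$, and likewise $\int r^2d\nu_0=-2\int u_1\,d\sigma$. Now apply Lemma A.2. ∎

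The last lemma is a weighted form of the Bernstein–Walsh inequality.

**Lemma A.4.** *Let $|y_*|\le3/5$ and $0<a\le1$. Suppose that a real polynomial $V$ of degree at most $p$ satisfies $|V(y)|\le(a+|y-y_*|)^2$ on $[-1,1]$. Then*
$$|V(z)|\le57(a+|z-y_*|)^2e^{2p|\operatorname{Im}z|}\qquad\text{for }|\operatorname{Re}z|\le4/5.$$

*Proof.* Let $\Phi(z)=z+\sqrt{z^2-1}$ map the complement of $[-1,1]$ onto the exterior of the unit disk. The maximum principle gives $|V\Phi^{-p}|\le9$.

The function $V(z)\Phi(z)^{-p}(z-y_*+ia)^{-2}$ is analytic in the upper half-plane, continuous up to the real line, and vanishes at infinity. Its modulus is at most $2$ on $[-1,1]$ and at most $9/(2/5)^2<57$ on the rest of the line. It is therefore bounded by $57$ in the half-plane.

In the stated strip, $|\Phi'/\Phi|=|z^2-1|^{-1/2}\le5/3$. Since $|\Phi|=1$ on $[-1,1]$, this gives $|\Phi(z)|\le e^{2|\operatorname{Im}z|}$. Conjugation handles the lower half-plane. ∎

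## B. Proofs

### B.1. Proof of Theorem 3.1

By Lemma A.2, it suffices to prove $m\lesssim\omega(1/p)$ in the rescaled units. Put $M=p\,\omega(1/p)$. Covering by intervals of length $1/p$ shows that $M\ge1$ and that $\omega(t)\le2Mt$ for $t\ge1/p$.

Suppose the claim fails. Then there is a sequence of instances, with a common $\epsilon$, along which
$$mp/M\to\infty.\tag{4}$$
We suppress the sequence index. Since $m\le2$, we have $p\to\infty$.

Let $y_*$ attain the maximum defining $m$, and set $r_*=r(y_*)$. Lemma A.3 gives $m(r_*-1/p)_+^2\lesssim m/p$, so $r_*\to0$. It also gives $|y_*|\le1/2+r_*$, which is eventually at most $3/5$. Fix $a_s\in\partial u_s(y_*)$, and write $t=y-y_*$ throughout.

**Step 1: local consequences of optimality.** For $(x,y)\in\Gamma_s$,
$$|\rho_sx-a_s|\le2(r_*+|t|).\tag{5}$$
To see this, choose $a'\in\partial u_{1-s}(y)$, taking $a'=a_{1-s}$ if $t=0$. By monotonicity of subgradients, $\rho_sx-a_s$ and $a'-a_{1-s}$ do not have opposite signs. By Lemma A.3, their sum has modulus at most $|t|+r(y)+r_*\le2(r_*+|t|)$.

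Thus, in each group, scores within $R$ of $y_*$ come from effects in an interval of length at most $4(r_*+R)/\epsilon$. Hence
$$\nu(|t|\le R)\lesssim M(r_*+R)\qquad(R\ge1/p).$$
Taking $R=1/p$ and using (4) shows that $pr_*\to\infty$. Summing over dyadic values of $R\ge r_*$ then gives
$$\int(r_*+|t|)^{-2}d\nu\lesssim M/r_*.\tag{6}$$

Define the polynomials $V_s(y)=\phi_s(y)-u_s(y_*)-a_st$. They are nonnegative on $[-1,1]$, and
$$V_0+V_1=r_*^2/2+bt+t^2/2,\qquad b=y_*-a_0-a_1,\quad |b|\le r_*.\tag{7}$$
So Lemma A.4 applies to $V_0$ with $a=r_*$. For $(x,y)\in\Gamma_s$, convexity and (5) give
$$0\le V_s(y)\le(\rho_sx-a_s)t\le2|t|(r_*+|t|).\tag{8}$$
If also $|y|<1$, stationarity gives $V_s'(y)=\rho_sx-a_s$.

Set $T(y)=(1-y^2)V_0'(y)$. This polynomial has degree at most $p+1$ and vanishes at $\pm1$. By (5) and the derivative of (7),
$$|T(y)|\le3(r_*+|t|)\qquad\text{on the support of }\nu.\tag{9}$$

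**Step 2: a bound on the Cauchy transform.** For nonreal $z$, let $G(z)=\int(y-z)^{-1}d\sigma(y)$. If $K$ is a polynomial of degree at most $p+1$, then $\sigma$ annihilates $\{K(y)-K(z)\}/(y-z)$. This gives an identity familiar from Padé approximation:
$$K(z)G(z)=\int\frac{K(y)}{y-z}\,d\sigma(y).\tag{10}$$

Fix $\zeta$ with $\operatorname{Im}\zeta>0$, and let $z=y_*+\zeta/p$. Constants in this step may depend on $\zeta$. Eventually $|z-y_*|\le r_*$ and $pr_*\ge1$. We claim that $H=TG$ satisfies
$$|H(z)|\lesssim Mpr_*^2.\tag{11}$$

For real $|v|\le r_*$, consider
$$\frac1{y-z-v}+\frac1{y-z+v}-\frac2{y-z}=\frac{2v^2}{(y-z)\{(y-z)^2-v^2\}}.$$
The left side is $O(p)$ for all real $y$. The right side is $O(r_*^2/|t|^3)$ when $|t|>4r_*$. The expression is therefore $O\{pr_*^3(r_*+|t|)^{-3}\}$ throughout. Using (10) with $K=T$, followed by (9) and (6), we get
$$|H(z+v)+H(z-v)-2H(z)|\lesssim Mpr_*^2.\tag{12}$$

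Next, Lemma A.4 and Cauchy's estimate on disks of radius $1/p$ give $|T(z+v)|\lesssim pr_*^2$. Apply (10) at the point $z+v$ with $K(y)=k(y-\operatorname{Re}z-v)$. By (2),
$$|G(z+v)|\lesssim\int\frac{p}{(1+p|y-\operatorname{Re}z-v|)^2}\,d\nu(y).$$
The integral of this kernel over $|v|\le r_*$ is always $O(1)$, and it is $O\{r_*/(pt^2)\}$ when $|t|>4r_*$. It is thus $O\{r_*^2(r_*+|t|)^{-2}\}$. By (6), the average of $|G(z+v)|$ over $|v|\le r_*$ is $O(M)$.

The average of $|H(z+v)|$ is consequently $O(Mpr_*^2)$. Averaging (12) over $v$ proves (11).

**Step 3: passage to the limit.** By Lemma A.4, the functions $\zeta\mapsto V_0(y_*+\zeta/p)/r_*^2$ are locally uniformly bounded on $\mathbb C$. Pass to a subsequence along which they converge locally uniformly to an entire function $f$, and $y_*\to y_\infty$.

Let $\bar\nu_s$ be the image of $\nu_s/m$ under $y\mapsto\xi=p(y-y_*)$. The sum $\bar\nu_0+\bar\nu_1$ gives mass at most one to each interval of length two, and mass one to $[-1,1]$. Along a further subsequence, $\bar\nu_s\to\lambda_s$ vaguely, with $(\lambda_0+\lambda_1)([-1,1])\ge1$. The mass bound also controls tails, so integrals of continuous functions that are $O\{(1+\xi^2)^{-1}\}$ converge.

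Every point in the support of $\lambda_s$ is a limit of points in the supports of $\bar\nu_s$. Hence (7), (8) and $pr_*\to\infty$ imply
$$f=0\ \text{ on }\operatorname{supp}\lambda_0,\qquad f=1/2\ \text{ on }\operatorname{supp}\lambda_1.\tag{13}$$
We have $\int k(y-y_*)^2d\sigma=0$, and $k(\xi/p)\to\sin(\xi/8)/(\xi/8)$ locally uniformly. Using (2) for the tails, we see that $\lambda_0$ and $\lambda_1$ give the same integral to the square of this limit. That square is positive on $[-1,1]$, so both measures are nonzero. By (13), $f$ is nonconstant and $\lambda_0\ne\lambda_1$.

On the other hand, for $z=y_*+\zeta/p$ with $\operatorname{Im}\zeta>0$,
$$\frac{T(z)}{pr_*^2}\to(1-y_\infty^2)f'(\zeta),\qquad \frac{G(z)}{mp}=\int\frac{d(\bar\nu_0-\bar\nu_1)(\xi)}{\xi-\zeta}.$$
By (11) and (4), the product of these two quantities tends to zero. The second therefore tends to zero wherever $f'(\zeta)\ne0$.

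Taking imaginary parts, the Poisson integral of $\lambda_0-\lambda_1$ vanishes off a discrete subset of the upper half-plane, and hence everywhere by continuity. Stieltjes inversion gives $\lambda_0=\lambda_1$, a contradiction. ∎

### B.2. Proof of Theorem 3.2

We work in the original units. Put
$$h=\min\{1,B/p\},\qquad \ell=\eta h,\qquad w=\ell^\alpha,$$
where $\eta\le1/512$ is an absolute constant chosen below. Note that $w\ge\ell$ and $w\ge\eta h^\alpha$.

The Legendre polynomial $\psi(v)=(3v-5v^3)/2$ is orthogonal to quadratics on $[-1,1]$. It satisfies $|\psi|\le1$ there, and $\int_0^1\psi=1/8$. Given $S=s$, let $X$ have the law $\chi_s$ with density
$$(1-w)\mathbb 1\{|x|\le1/2\}+\frac w{2\ell}\Big\{1+\frac{(-1)^s}2\psi(x/\ell)\Big\}\mathbb 1\{|x|\le\ell\}.$$
Then $|\tau|\le1$. For $t\le1$ we have $\omega(t)\le t+w\min(1,t/\ell)\le2t^\alpha$, and for $t>1$ the bound $\omega(t)\le2t^\alpha$ is trivial. Also,
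$$\mathbb P_0(X>0)-\mathbb P_1(X>0)=w/16.\tag{14}$$
By (1), for every $\theta$, program (P) minimizes $\mathbb E(F-X)^2$ over feasible scores.

**A feasible score close to $X$.** We may assume $B\le p$, since a score constructed for $B=p$ remains feasible for larger ranges. Thus $h=B/p$.

Let $R$ be a real polynomial of degree at most $p$ with $|R(y)|\le(h+|y|)^2$ on $[-B,B]$. Apply Lemma A.4 to $R(By)/B^2$ with $y_*=0$ and $a=1/p$. It gives $|R(z)|\lesssim h^2$ for $|z|\le h$. Cauchy's estimate then gives $|R'''|\lesssim1/h$ on $[-\ell,\ell]$.

The measure $\chi_0-\chi_1$ is supported on $[-\ell,\ell]$, annihilates quadratics, and has total variation norm at most $w$. By Taylor's theorem,
$$\Big|\int R\,d(\chi_0-\chi_1)\Big|\le C_0w\ell^3/h=C_0\eta w\ell^2$$
for an absolute constant $C_0\ge1$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\gamma$ on $[-B,B]$ with the same moments of orders $0,\dots,p$ as $\chi_0-\chi_1$, and with
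$$\int(h+|y|)^2d|\gamma|\le C_0\eta w\ell^2.$$
Its positive and negative parts $\gamma^+,\gamma^-$ have a common mass $\kappa\le C_0\eta^3w/2$.

If $C_0\eta^3\le1$, both $\chi_0$ and $\chi_1$ dominate $\kappa$ times the uniform law on $[-\ell,\ell]$. Move this common piece to $\gamma^-$ in group 0 and to $\gamma^+$ in group 1, and keep $F=X$ otherwise. The two score laws differ by $\chi_0-\chi_1-\gamma$, so this score is feasible. It satisfies
$$\mathbb E(F-X)^2\le\tfrac12\int(\ell+|y|)^2d|\gamma|\le\tfrac12C_0\eta w\ell^2.\tag{15}$$

**Decisions of near-optimal scores.** Let $F$ be any score with $\mathbb E(F-X)^2\le C_0\eta w\ell^2$, and let $g=\mathbb 1\{F>0\}$. By (15), this includes $F_p$. Markov's inequality gives
$$\mathbb P(g\ne\mathbb 1\{X>0\})\le\mathbb P(|X|\le\eta^{1/3}\ell)+C_0\eta^{1/3}w\le(4+C_0)\eta^{1/3}w.$$
Choose $\eta$ so that $2(4+C_0)\eta^{1/3}\le1/32$, which also ensures the earlier conditions on $\eta$. Then (14) yields
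$$\mathbb E_0g-\mathbb E_1g\ge w/32.\tag{16}$$
This proves part 1.

For part 2, the signed disparity of $g^*$ is $\mathbb P_0(X>\theta)-\mathbb P_1(X>-\theta)$. It is continuous in $\theta$, positive at $0$, and equal to $-1$ at $1/2$. It therefore vanishes in between.

For part 3, $h=1$, so the law depends only on $\alpha$. The score in (15) remains feasible when the range bound is removed. Hence (16) holds for every feasible score whose risk is within $C_0\eta^4/2$ of the infimum. ∎

### B.3. Proof of Theorem 4.1

We use the rescaled units for the upper bound. Let $q_s$ and $y_s$ be the quantile functions of $\tau$ and $F_p$ in group $s$, and put $\bar q=\rho_0q_0+\rho_1q_1$. The best policy that treats a fraction $1-v$ of each group has $\mathbb E(\tau g)=\int_v^1\bar q$. Therefore
$$\max_{D(g)=0}\mathbb E(\tau g)=\int_0^1\bar q_+.\tag{17}$$
By comonotonicity, $(q_s(v),y_s(v))\in\Gamma_s$ for almost every $v$. The welfare gap is thus the integral over $(0,1)$ of
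$$\bar q_+-\sum_s\rho_sq_s\mathbb 1\{y_s>0\}.\tag{18}$$

Suppose $y_0\le y_1$ at such a $v$. Choose $a\in\partial u_1(y_0)$ with $a\le\rho_1q_1$. Lemma A.3 gives $\bar q\ge\rho_0q_0+a\ge y_0-r(y_0)$. In the same way, $\bar q\le y_1+r(y_1)$. The case $y_1\le y_0$ is symmetric.

Consequently, when $y_0,y_1$ are both positive or both nonpositive, (18) lies between $0$ and $r(y_0)+r(y_1)$. The remaining values of $v$ have measure $D(g_p)$, because the sets $\{y_s>0\}$ are nested. On those values, (18) has modulus at most $2/B$. Returning to the original units and using (3),
$$|\mathcal U_{\rm fair}-\mathcal U(g_p)|\le2D(g_p)+B\int r\,d\nu\lesssim D(g_p)+\sqrt{mB/p}.$$
Theorem 3.1 bounds both $D(g_p)$ and $m$ by a multiple of $\omega(B/p)$. If $B/p\le1$, covering $[-1,1]$ gives $B/p\le3\omega(B/p)$, and the upper bound follows. If $B/p>1$, then $\omega(B/p)\ge1/2$ and the bound is trivial.

For the lower bound, take the law of Section B.2 with $\theta=1/2$. By (16),
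$$\mathbb E(\tau g_p)=\mathbb E(Xg_p)-\tfrac14(\mathbb E_0g_p-\mathbb E_1g_p)\le\mathbb EX_+-w/128.$$
The policy $g=\mathbb 1\{X>\ell\}$ is exactly fair, and $\mathbb E(\tau g)\ge\mathbb EX_+-2\ell w$. Since $\ell\le1/512$, the welfare gap is at least $w/256$. ∎

### B.4. Proof of Corollary 4.2

Condition on $\widehat\tau$, and let $e=\|\widehat\tau-\tau\|_\infty\le2$. Let $\Delta$ be the largest of the errors in the empirical group proportions and the Kolmogorov distances between the empirical and true group laws of $\widehat\tau(W)$. The Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities give $\Delta=O_{\mathbb P}(n^{-1/2})$, and $\Delta$ does not involve $p$ or $B$. We prove the bound with $\Delta$ as its last term. It is trivial if $\Delta>\epsilon/2$.

Otherwise, the empirical law satisfies (A1) with $\epsilon/2$, and its concentration function is at most $L(t+2e)^\alpha+2\Delta$. Theorems 3.1 and 4.1 bound its disparity and welfare gap by a multiple of $(B/p)^\alpha+e^\alpha+\Delta$.

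The functions $\widehat g_s(x)$ and $x\widehat g_s(x)$ are bounded by one and have total variation at most three. Replacing empirical laws by true laws therefore changes $D(\widehat g)$ and $\mathbb E(\widehat\tau\widehat g)$ by $O(\Delta)$. Replacing the factor $\widehat\tau$ by $\tau$ costs at most $e$.

Finally, in each group, the empirical quantile function of $\widehat\tau$ is within $2\Delta+e$ of the quantile function of $\tau$ in $L_1$. So the benchmark (17) changes by $O(\Delta+e)$. Since $e\le2e^\alpha$, the result follows. ∎
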